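# Correctly specified transformation models are almost always causal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation models (TRAMs), such as the Cox, proportional odds and ordered probit models, rarely survive the addition or removal of a covariate. Kook et al. (2023) asked whether this identifies the direct causes of a response. They gave a counterexample and turned to heterogeneous environments instead. We prove that such counterexamples are exceptional. Let a non-binary response follow a TRAM with bounded shift given its parents, and fix all other mechanisms arbitrarily. Outside a closed null set of three scalar parameters of the response mechanism, a shift TRAM with the same error distribution is correct for a set of covariates only if the set is independent of the response or the model is the causal one. The result covers logistic, extreme value and normal errors; ordinal, count and continuous responses; and finite follow-up. For continuous responses with normal errors, at most one baseline transformation per set, up to affine maps, must be excluded. Barring deterministic redundancy, one observational distribution therefore determines all direct causes when they are observed, and no informative TRAM fits when one of them is hidden. Faithfulness is not needed. We also characterize generic closure under marginalization and give a consistent estimator of the direct causes.

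## 1 Introduction

### 1.1 Motivation

Causal feature selection aims to find the direct causes of a response $Y$ while modelling only the mechanism of $Y$. Kook et al. (2023) developed this programme for TRAMs, which accommodate ordinal, count and survival responses. Their method is a form of invariant causal prediction (ICP, Peters et al., 2016) and needs data from several environments. Their result on identifying all parents assumes faithfulness and that every parent is a child of the environment. They also report that the output is often empty in applications.

TRAMs suggest another source of information. Omitting a parent turns the conditional distribution of $Y$ into a mixture, and including a descendant reweights it. Neither operation usually preserves proportional hazards or proportional odds, so goodness of fit might single out the parents. Kook et al. (2023, Section 2.3) show that this can fail: they construct a distribution in which two disjoint sets of covariates both give a correct TRAM.

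In that construction, the mechanism of a child of $Y$ is computed from the mechanism of $Y$ by Bayes' rule. We ask whether any choice of the other mechanisms can make a wrong set fit without being tuned to the exact parameters of the response. With the exceptions described below, the answer is no.

**Example 1** (Proportional hazards). Let $X^1,X^2$ be independent fair Bernoulli variables, let
$$\mathbb P(Y>y\mid X^1,X^2)=\exp\{-y^a e^{\,b-s(X^1+X^2)}\},$$
and let $X^3:=\log Y+U$ with independent standard normal $U$. By Theorem 4, for almost all $(a,b,s)$, the set $\{1,2\}$ is the only non-empty set for which a Cox model is correct. This holds even if the baseline hazard and the relative risk are fitted nonparametrically. In contrast, if we add an environment that acts on $X^1$ only, ICP based on conditional independence finds at most $X^1$.

### 1.2 Related work

Restrictions on all structural equations can identify a causal graph (Shimizu et al., 2006; Zhang and Hyvärinen, 2009; Peters et al., 2014). Ni and Mallick (2022) prove generic identifiability of the direction between two unconfounded ordinal variables. Mishra and Mitra (2026) orient edges between ordinal and exponential-family nodes at every parameter value, assuming causal sufficiency. Here, only one equation is restricted.

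The closest work is that of Bodik and Chavez-Demoulin (2025), who propose to intersect all non-empty sets for which a given model class fits. We use this principle in Section 4. Their noise must be recoverable from the response and its parents, which excludes discrete TRAMs, and they rule out children through further assumptions, for instance on the other equations. Polinelli et al. (2024) argue that a generalized linear model with known dispersion fits a wrong set only for a null set of covariate distributions. Our results hold for every choice of the covariate mechanisms.

Null-set arguments are familiar from the study of faithfulness (Spirtes et al., 2000; Meek, 1995; Boeken et al., 2024), where the parameters of all mechanisms vary. Varying one mechanism separately reflects the principle of independent mechanisms (Schölkopf et al., 2012). Like Ni and Mallick (2022), we continue an identity from a set of positive measure to all parameters. Most of our work lies in solving the resulting functional equation, whose unknown is an arbitrary Markov kernel.

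The effect of omitted covariates on nonlinear regression is classical (Gail et al., 1984). Positive stable frailties preserve proportional hazards (Hougaard, 1986), and bridge distributions preserve the logit link (Wang and Louis, 2003). Kook et al. (2023, Section 3.2) need such closure to allow for hidden variables and state its characterization as an open problem.

### 1.3 Summary

Section 2 introduces the setting. Section 3 determines which sets of covariates give a correct shift TRAM for more than a null set of parameters. Theorem 4 treats arbitrary sets and bounded shifts. Theorem 6 treats sets of non-descendants and allows unbounded shifts. Section 4 draws the consequences for causal feature selection, with and without environments. All proofs are in Appendix A.

## 2 Structural causal transformation models

### 2.1 Setting

Throughout, the error distribution $F$ is one of
$$\Phi,\qquad F_{\rm SL}(z)=(1+e^{-z})^{-1},\qquad F_{\rm minEV}(z)=1-e^{-e^z},\qquad F_{\rm maxEV}(z)=e^{-e^{-z}}.$$
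These give probit, proportional odds, proportional hazards and Lehmann-type models. We write $[d]=\{1,\dots,d\}$.

**Setting 1.** The sample space $\mathcal Y$ and the baseline transformation $h$ are of one of two types.

- **(D)** Either $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$ and $-\infty<h(1)<\dots<h(K)=\infty$, or $\mathcal Y=\{1,2,\dots\}$, $K=\infty$, and $h$ is real-valued and increases strictly to $\infty$. We put $\mathcal Y^\circ=\{y\in\mathcal Y:y<K\}$.
- **(C)** $\mathcal Y$ is an open interval and $h:\mathcal Y\to\mathbb R$ is a $C^1$ bijection with $h'>0$. We put $\mathcal Y^\circ=\{y\in\mathcal Y:y<y_{\max}\}$, where $y_{\max}\in\mathcal Y\cup\{\infty\}$ is the end of follow-up.

Let $h^{-1}(t)=\inf\{y\in\mathcal Y:t\le h(y)\}$. For $\theta=(a,b,s)\in\Theta:=(0,\infty)\times\mathbb R\times(0,\infty)$, let $\mathbb P_\theta$ be induced by the acyclic structural causal model
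$$X^j:=g_j(X,Y,U^j),\quad j\in[d],\qquad\quad Y:=h^{-1}\Big(\frac{Z+sV-b}{a}\Big),\quad V:=g(X^{S_*}).$$
Here $S_*\subseteq[d]$ is the set of parents of $Y$, and $Z\sim F$ is independent of $U=(U^1,\dots,U^d)$. The measurable functions $g,g_1,\dots,g_d$ and the law of $U$ are arbitrary, but do not depend on $\theta$. Some covariates may be unobserved.

The causal mechanism is thus the shift TRAM
$$\mathbb P_\theta(Y\le y\mid X^{S_*})=F\big(a\,h(y)+b-sV\big).\tag{1}$$
Only the scale and location of the baseline and the overall effect size vary. For a linear shift, $s$ sets the length of the coefficient vector, whose direction is arbitrary.

### 2.2 Well-specified sets

**Definition 2.** A set $S\subseteq[d]$ is *well specified* under $\mathbb P_\theta$ if there are real-valued measurable functions $\tilde h,\tilde g$ such that, almost surely,
$$\mathbb P_\theta(Y\le y\mid X^S)=F\big(\tilde h(y)-\tilde g(X^S)\big)\quad\text{for all }y\in\mathcal Y^\circ.$$
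It is also *informative* if $\tilde g(X^S)$ is not almost surely constant. We write $\Theta_S$ for the set of $\theta$ under which $S$ is well specified.

The functions $\tilde h$ and $\tilde g$ are unrestricted and may change with $\theta$. Two kinds of sets clearly have $\Theta_S=\Theta$.

**Definition 3.** A set $S$ is *irrelevant* if $X^S$ is independent of $(Y,V)$ under every $\mathbb P_\theta$. It is *causal* if, under every $\mathbb P_\theta$, $V$ is almost surely a function of $X^S$ and $Y$ is independent of $X^S$ given $V$.

For a causal set, the conditional distribution of $Y$ given $X^S$ is the causal mechanism (1).

## 3 Which sets of covariates are well specified?

### 3.1 Arbitrary sets

A set may omit some parents and include some descendants, and the two distortions might cancel. Our main result shows that this can happen only on a null set.

**Theorem 4.** *Assume Setting 1 with bounded $V$, and let $S\subseteq[d]$.*

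*(i) Suppose that the response is of type (D), or that $F\ne\Phi$. Then $S$ is irrelevant, or $S$ is causal, or the closure of $\Theta_S$ has Lebesgue measure zero.*

*(ii) Suppose that the response is of type (C) and $F=\Phi$. Fix everything in Setting 1 except $h$, and call $h$ exceptional for $S$ if the conclusion of (i) fails. Any two baselines that are exceptional for $S$ are affine functions of each other on $\mathcal Y^\circ$.*

A proof is given in Appendix A1.1. The null set in (i) can be non-empty, as the three-level example of Kook et al. (2023) shows. The restriction $K\ge3$ and the exception in (ii) are also necessary.

**Example 5** (Binary logistic and normal models). Let $V=g(X^1)$ and let $U^2$ be standard normal and independent of $(X^1,Z)$.

If $Y\in\{0,1\}$ has log-odds $sV-b$ and $X^2:=Y+U^2$, then the log-odds given $(X^1,X^2)$ are $sV-b+X^2-\tfrac12$.

If $Y$ is of type (C), $F=\Phi$ and $X^2:=h(Y)+U^2$, then $h(Y)$ given $(X^1,X^2)$ is normal with constant variance $1/(1+a^2)$.

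In both cases, $\{1,2\}$ is well specified for every $\theta$, although it is neither irrelevant nor causal.

### 3.2 Closure under marginalization

For sets without descendants we can drop boundedness. One further case then appears.

**Theorem 6.** *Assume Setting 1 with $\mathbb E e^{\varepsilon|V|}<\infty$ for some $\varepsilon>0$, and let $S$ contain no descendant of $Y$. Then $\Theta_S=\Theta$ if*

*(a) $V$ is independent of $X^S$, or*

*(b) $V$ is almost surely a function of $X^S$, or*

*(c) $F=\Phi$ and $V$ given $X^S$ is normal with constant variance.*

*In all other cases, the closure of $\Theta_S$ has measure zero.*

A proof is given in Appendix A1.2. The omitted parents may depend arbitrarily on the included covariates. For shift TRAMs with a fixed error distribution, Theorem 6 answers the hidden-variable question of Kook et al. (2023) up to a null set of parameters. In particular, a given positive stable frailty or bridge distribution preserves the model only for a null set of effect sizes.

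## 4 Causal feature selection

### 4.1 Identifiability of the causal parents

To pass from $V$ to the set $S_*$, we exclude redundant parents.

**Assumption 1.** There is no $j\in S_*$ for which $V$ is almost surely a function of $X^{[d]\setminus\{j\}}$.

The distributions $\mathbb P_\theta$ have the same null sets, so this does not depend on $\theta$. It holds if the law of $X$ is equivalent to a product measure and no argument of $g$ can be dropped. In this section we assume Setting 1, bounded $V$ and Assumption 1. In the case of Theorem 4(ii), we also assume that $h$ is not exceptional for any $S$.

**Corollary 7** (One observational distribution). *Let $O\subseteq[d]$ index the observed covariates, and let $\mathcal S_\theta$ be the family of informative well-specified subsets of $O$. For all $\theta$ outside a closed null set, the following holds.*

*(i) If $\emptyset\neq S_*\subseteq O$, then $S_*$ is the smallest member of $\mathcal S_\theta$. For every member $S$, the conditional distribution of $Y$ given $X^S$ is (1).*

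*(ii) If $S_*=\emptyset$ or some parent is hidden, then $\mathcal S_\theta$ is empty.*

Generically, then, an informative TRAM that fits exactly rules out reverse causation and hidden parents of $Y$, including confounders. The corollary uses only $\mathbb P_\theta(Y\le y\mid X^O)$ for $y\in\mathcal Y^\circ$ and the law of $X^O$. It therefore also applies under right-censoring, provided that censoring is independent of $Y$ given $X^O$ and that, given $X^O$, follow-up extends beyond each $y\in\mathcal Y^\circ$ with positive probability.

Now let the environment $E=X^{S_E}$ consist of non-descendants of $Y$ that are not parents of $Y$. Following Kook et al. (2023), call $S\subseteq[d]\setminus S_E$ *invariant* if it is well specified and $Y$ is independent of $E$ given $X^S$. Let $S_I$ be the intersection of all invariant sets.

**Corollary 8** (Environments). *For all $\theta$ outside a closed null set, $S_I=S_*$ if $E$ and $V$ are dependent, and $S_I=\emptyset$ otherwise.*

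Both corollaries are proved in Appendix A1.3. A binary environment that changes the law of $V$ through a single ancestor thus identifies all parents. To exploit this, an invariance test must check the fit of the model as well as conditional independence.

### 4.2 Estimation

For each $S\subseteq O$, let $\mathcal G_S$ be a class of bounded shift functions that is compact in the supremum norm. Assume $sg\in\mathcal G_{S_*}$ if $S_*\subseteq O$. Given an i.i.d. sample, define
$$D_n(S,\tilde g)=\sup_{y\in\mathcal Y^\circ}\inf_{c\in\mathbb R}\sup_x\Big|\frac1n\sum_{i=1}^n\mathbb 1(X_i^S\le x)\big\{\mathbb 1(Y_i\le y)-F(c-\tilde g(X_i^S))\big\}\Big|.$$
Accept $S$ if $\inf_{\tilde g\in\mathcal G_S}D_n(S,\tilde g)\le n^{-1/3}<D_n(S,0)$. Let $\hat S_n$ be the intersection of the accepted sets, and put $\hat S_n=\emptyset$ if there are none.

**Proposition 9.** *For $\theta$ outside the null set of Corollary 7, almost surely for all large $n$, we have $\hat S_n=S_*$ if $S_*\subseteq O$, and $\hat S_n=\emptyset$ otherwise.*

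A proof is given in Appendix A1.4.

## 5 Discussion

The lack of closure of TRAMs under marginalization and conditioning is usually treated as an obstacle to causal inference. For non-binary responses, it generically identifies the causal mechanism. Binary logistic and normal linear regression give a misleading picture in this respect.

The results have limits. They concern exact specification with a known error distribution, and they give no uniform power guarantee. For example, the lack of fit caused by omitting an independent, additively acting parent is $O(s^3)$ as $s\to0$, by (7) below. Environments therefore remain useful when effects are weak. Finally, we have not shown that Theorem 4 holds for unbounded $V$ when $S$ contains descendants.

## Appendix A: Proofs and auxiliary results

Write $f=F'$, $\bar F=1-F$, $\psi_k=f^{(k)}/f$, $\psi=\psi_1$ and $\eta=\lim_{z\to\infty}\bar F(z)/f(z)$. Direct calculation gives the following table.

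| $F$ | $\psi$ | $\psi'$ | $\eta$ | $F+\eta f$ |
|---|---|---|---|---|
| $\Phi$ | $-z$ | $-1$ | $0$ | $\Phi(-\psi)$ |
| $F_{\rm SL}$ | $1-2F$ | $(\psi^2-1)/2$ | $1$ | $1-(1+\psi)^2/4$ |
| $F_{\rm minEV}$ | $1-e^z$ | $\psi-1$ | $0$ | $1-e^{\psi-1}$ |
| $F_{\rm maxEV}$ | $e^{-z}-1$ | $-\psi-1$ | $1$ | $(2+\psi)e^{-1-\psi}$ |

In each case, $\psi$ is strictly decreasing, $\psi(0)=0$, and $f$ and all its derivatives decay exponentially. For a probability measure $\nu$ on $\mathbb R$, put
$$Q_\nu(z,s)=F^{-1}\Big(\int F(z-sv)\,\nu(dv)\Big).$$

### A1 Proofs

#### A1.1 Proof of Theorem 4

Write $W=X^S$, let $\nu$ be the law of $V$, and let $|V|\le B$. Suppose that the closure of $\Theta_S$ has positive measure.

**Step 1: A reference distribution.** By acyclicity, $V$ is a function of $U$, and $W=\xi(Y,U)$ for a function $\xi$ that depends on neither $\theta$ nor $h$. Let $T=(Z+sV-b)/a$, so that $Y=h^{-1}(T)$.

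Let $\mathbb P_0$ be the distribution obtained by instead drawing $T$ from the standard Cauchy distribution, independently of $U$. Then $\mathbb P_\theta$ has the positive density $\pi(1+T^2)\,af(aT+b-sV)$ with respect to $\mathbb P_0$. Let $\lambda$ be the law of $W$ under $\mathbb P_0$, and put
$$M_w(dt,dv)=\pi(1+t^2)\,\mathbb P_0(T\in dt,V\in dv\mid W=w).$$
Then
$$\int(1+t^2)^{-1}M_w(dt,dv)=\pi,\qquad\int M_w\,\lambda(dw)=dt\otimes\nu.\tag{2}$$
For $\theta\in(0,\infty)\times\mathbb R^2$, define
$$A_w(\tau)=\int_{t\le\tau}af(at+b-sv)\,M_w(dt,dv),\qquad N_w=A_w(\infty),\qquad G_w=A_w/N_w.$$
By Bayes' rule, $N_w$ is the $\lambda$-density of $W$ under $\mathbb P_\theta$, and $G_w(h(y))=\mathbb P_\theta(Y\le y\mid W=w)$. Below, we discard countably many $\lambda$-null sets of $w$ without further mention.

It suffices to prove
$$M_w=dt\otimes\nu_w,\quad\text{where all }\nu_w\text{ equal }\nu\text{ or all }\nu_w\text{ are point masses.}\tag{3}$$
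Indeed, $(W,V,T)$ then has law $\lambda(dw)\,\nu_w(dv)\,af(at+b-sv)\,dt$ under $\mathbb P_\theta$, so $S$ is irrelevant or causal.

**Step 2: Continuation to all parameters.** Let $\mathcal T=h(\mathcal Y^\circ)$. We claim that for all $w,w'$ and all $\theta\in(0,\infty)\times\mathbb R^2$, there is a number $\delta$ with
$$F^{-1}(G_{w'}(\tau))-F^{-1}(G_w(\tau))=\delta\quad\text{for all }\tau\in\mathcal T.\tag{4}$$

By Definition 2, this holds for $\theta$ in a countable dense subset of $\Theta_S$. In particular, $M_w$ charges both sides of every $\tau\in\mathcal T$, so $0<G_w(\tau)<1$ for all $\theta$.

Put $z=at+b-sv$. For $\theta$ in a compact set and $|v|\le B$, we have $1+|t|\le C(1+|z|)$. Every $\theta$-derivative of order $n$ of $(1+t^2)f(z)$ is therefore bounded by $C^{n+2}(1+|z|)^{n+2}|f^{(n)}(z)|$. By (2) and Lemma 10(ii), $A_w(\tau)$ and $N_w$ belong to the class $\mathcal D$ of Appendix A2, as functions of $\theta$.

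So does the difference between the left-hand sides of (4) at two values of $\tau$. This difference vanishes on the closure of $\Theta_S$ in $\Theta$, and hence everywhere by Lemma 10(i). This proves the claim.

By (4), $G_{w'}$ is the image of $G_w$ under an increasing diffeomorphism of $(0,1)$. On $\mathcal Y^\circ$, all conditional laws of $Y$ therefore have the same null sets. These are also the null sets of their mixture, the marginal law of $Y$.

**Step 3: Responses of type (D).** Under $\mathbb P_0$, $T$ is independent of $(V,W)$ given $Y$. Hence, with $h(0)=-\infty$,
$$M_w=r_{w,j}\,dt\otimes\nu_{w,j}\quad\text{on }\{h(j-1)<t\le h(j)\},$$
where the $\nu_{w,j}$ are probability measures. Step 2 gives $r_{w,j}>0$, and (2) gives $\int r_{w,j}\nu_{w,j}\,\lambda(dw)=\nu$.

*(a) A limit of (4).* Fix $j$ with $j+2\le K$, and fix $z\in\mathbb R$ and $s\ge0$. Put $b=z-ah(j)$ and $z'=z+a\{h(j+1)-h(j)\}$. Define
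$$\alpha_w=r_{w,j}\int F(z-sv)\,d\nu_{w,j},\qquad\beta_w=r_{w,j+1}\int\bar F(z-sv)\,d\nu_{w,j+1},$$
$$\gamma_w(z')=r_{w,j+2}\int\bar F(z'-sv)\,d\nu_{w,j+2}.$$
As $a\to\infty$,
$$A_w(h(j))\to\alpha_w,\qquad N_w\to\alpha_w+\beta_w,\qquad N_w-A_w(h(j+1))=\gamma_w(z')(1+o(1)).$$

The first two limits follow from (2) and the exponential decay of $f$. The third is exact if $j+2=K$. Otherwise, use that by log-concavity there is $c>0$ with $f(x+u)\le e^{-cu}f(x)$ and $\bar F(x)\ge f(x+1)$ for all large $x$ and $u\ge0$. By (2), the contribution of $t>h(j+2)$ to $N_w$, divided by $\gamma_w(z')$, is then at most
$$C\sup_{t>h(j+2)}a(1+t^2)e^{-ca\{t-h(j+1)\}}\to0.$$
The same bound shows that extending category $j+2$ to $t=\infty$ has negligible relative effect.

The derivative of $u\mapsto\bar F^{-1}(e^{-u})$ tends to $\eta$ as $u\to\infty$. Thus
$$F^{-1}(G_w(h(j+1)))=\bar F^{-1}(\gamma_w(z'))+\eta\log(\alpha_w+\beta_w)+o(1).$$
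Define
$$\Lambda_w(z,s)=F^{-1}\Big(\frac{\alpha_w}{\alpha_w+\beta_w}\Big)-\eta\log(\alpha_w+\beta_w).$$
Comparing (4) at $h(j)$ and $h(j+1)$ yields
$$\Lambda_{w'}(z,s)-\Lambda_w(z,s)=\lim_{z'\to\infty}\big\{\bar F^{-1}(\gamma_{w'}(z'))-\bar F^{-1}(\gamma_w(z'))\big\}.\tag{5}$$
The right-hand side does not depend on $z$.

*(b) Equality of the weights.* Take $s=0$. Put $\rho_w=\log(r_{w,j+1}/r_{w,j})$, $x=\operatorname{logit}F(z)$ and $\Gamma(x)=F^{-1}(\operatorname{expit}x)+\eta\log\operatorname{expit}x$. Then
$$\Lambda_w(z,0)=\Gamma(x-\rho_w)-\eta\log F(z)-\eta\log r_{w,j}.$$
If $\rho_w\ne\rho_{w'}$, then (5) makes $\Gamma'$ periodic. With $u=\operatorname{expit}x$,
$$\Gamma'(x)=\frac{u(1-u)}{f(F^{-1}(u))}+\eta(1-u)\to\eta\quad\text{as }x\to\infty.$$
So $\Gamma'\equiv\eta$, which means $\bar F/f\equiv\eta$. This is false, since $\bar F/f\to\infty$ at $-\infty$. Hence $\rho_w$ is constant in $w$. Both weights integrate to one under $\lambda$, so $r_{w,j}=r_{w,j+1}$.

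*(c) Equality of the moments.* Let $n\ge1$ and suppose that, for all $w$, the moments of $\nu_{w,j}$ and $\nu_{w,j+1}$ agree below order $n$. Put $d_w=\int v^n\,d(\nu_{w,j}-\nu_{w,j+1})$. As $s\to0$,
$$(\alpha_w+\beta_w)/r_{w,j}=1+\frac{(-s)^n}{n!}d_wf^{(n-1)}(z)+O(s^{n+1}),$$
and therefore
$$\Lambda_w=Q_{\nu_{w,j}}-\frac{(-s)^n}{n!}\,d_w\,\psi_{n-1}\,(F+\eta f)-\eta\log r_{w,j}+O(s^{n+1}).$$
By (5) and Lemma 11, $(d_w-d_{w'})\,\psi_{n-1}\,(F+\eta f)$ is a polynomial in $\psi$ of degree at most $n-1$.

For $F_{\rm SL}$, the function $\psi_{n-1}(F+\eta f)$ has degree $n+1$. In the other three cases, $F+\eta f$ is not a rational function of $\psi$. So $d_w$ is constant in $w$. Since $\int r_{w,j}d_w\,\lambda(dw)=0$, it is zero. By induction and bounded support, $\nu_{w,j}=\nu_{w,j+1}$.

*(d) Conclusion.* If $K<\infty$, the pair $(K-1,K)$ remains. Replace $(Y,Z,V)$ by $(K+1-Y,-Z,-V)$ and apply the case $j=1$. This is possible because $K\ge3$ and our four error distributions are closed under reflection.

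Thus $M_w=dt\otimes\nu_w$, where $\nu_w$ has mass one by (2). Now (4) says that $Q_{\nu_{w'}}(\cdot,s)-Q_{\nu_w}(\cdot,s)$ takes the same value at $ah(1)+b$ and $ah(2)+b$ for all $a,b$. So it is constant. Lemma 12, bounded support and (2) give (3).

**Step 4: Responses of type (C).** Here $\mathcal T$ is an open interval that is unbounded below. By Step 2,
$$M_w(dt,dv)=r_w(t)\,dt\,\nu_{w,t}(dv)\quad\text{on }\{t\in\mathcal T\},$$
with $r_w>0$ and probability measures $\nu_{w,t}$, jointly measurable in $(w,t)$. By (2), $\int r_w(t)\nu_{w,t}\,\lambda(dw)=\nu$ for almost all $t\in\mathcal T$. By Lemma 13, for each $w$ and almost all $t_0\in\mathcal T$, the choice $b=-at_0$ gives
$$F^{-1}\big(G_w(t_0+z/a)\big)\to Q_{\nu_{w,t_0}}(z,s)\quad\text{as }a\to\infty,\text{ for all }z,s.\tag{6}$$

*(a) The weights are constant in $t$.* Fix $w,w'$ and take $s=0$. Put $\ell=\log(r_{w'}/r_w)$ and $q=F^{-1}\circ G_w$. Differentiating $G_{w'}=F(q+\delta)$ gives
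$$\ell(t)=\log(N_{w'}/N_w)+\log f(q(t)+\delta)-\log f(q(t))$$
for almost all $t\in\mathcal T$. So $\ell$ has a locally absolutely continuous version, for which the identity holds on all of $\mathcal T$ and for all $(a,b)$. Since $\psi$ is strictly decreasing, $\ell$ is constant if and only if $\delta=0$.

Suppose that $\ell$ is not constant. Choose $t_0$ such that $\ell'(t_0)\ne0$ and (6) holds for both $w$ and $w'$. Take $b=-at_0$ and let $a\to\infty$. Then $q(t_0+z/a)\to z$ and $\delta\to0$. Hence, for each $z$,
$$a\{\ell(t_0+z/a)-\ell(t_0)\}=a\delta\,\{\psi(z)+o(1)\}.$$
The left-hand side tends to $z\ell'(t_0)$. Taking $z=1$ shows that $a\delta$ has a finite non-zero limit. So $\psi$ is linear and $F=\Phi$.

We return to this case in Step 5. For the rest of Step 4, suppose that $\ell$ is constant for $\lambda\otimes\lambda$-almost all pairs. Then $r_w(t)$ is a function of $w$ times a function of $t$. Since $\int r_w(t)\,\lambda(dw)=1$, we get $r_w(t)=r_w$.

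*(b) The means are constant in $t$.* Let $m_w(t)$ be the mean of $\nu_{w,t}$. Take $a=1$ and $-b\in\mathcal T$. At $s=0$ we have $\delta=0$, so on $\mathcal T$ all $G_w$ equal their mixture $F(\cdot+b)$, and $N_w=r_w$. Thus, for a constant $c_w$,
$$\partial_sG_w(\tau)\big|_{s=0}=c_wF(\tau+b)-\int_{-\infty}^\tau m_w(t)f'(t+b)\,dt.$$
By (4), the difference of these expressions for $w'$ and $w$ is a multiple of $f(\tau+b)$. Differentiating in $\tau$ gives constants $c,c'$ with
$$m_{w'}(t)-m_w(t)=c'+c/\psi(t+b)\quad\text{for almost all }t\in\mathcal T.$$
The left-hand side is bounded and $\psi(0)=0$, so $c=0$. Since $\int r_wm_w(t)\,\lambda(dw)=\mathbb EV$, it follows that $m_w(t)=m_w$ for almost all $t$.

*(c) The measures are constant in $t$.* Fix $w,w'$. By (4), (6) and Lemma 12, for almost all $t\in\mathcal T$, the measures $\nu_{w,t}$ and $\nu_{w',t}$ are equal or are both point masses.

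If $m_w$ is constant in $w$, they are always equal, and averaging gives $\nu_{w,t}=\nu$. Otherwise, for every $w$ there is $w'$ with $m_{w'}\ne m_w$, so $\nu_{w,t}$ is the point mass at $m_w$. Hence $M_w=r_w\,dt\otimes\nu_w$ on $\{t\in\mathcal T\}$, with $\nu_w$ as in (3).

*(d) Beyond the end of follow-up.* Fix $\theta$, and put $k_w=r_w/N_w$ and $H_w(z)=\int F(z-sv)\,\nu_w(dv)$. Then $G_w(\tau)=k_wH_w(a\tau+b)$ on $\mathcal T$, and $H_w$ is a real-analytic distribution function.

Suppose that $k_w<1$ for some $w$. For any $w'$, the function $F(F^{-1}(k_wH_w)+\delta)$ is analytic on $\mathbb R$ and bounded away from one. By (4), it equals $k_{w'}H_{w'}$ on a half-line, and hence everywhere. So $k_{w'}<1$ for all $w'$. This contradicts $\int r_w\,d\lambda=1=\int N_w\,d\lambda$. Therefore $r_w\ge N_w$, and the same two integrals force $r_w=N_w$.

Apply this to a countable dense set of parameters and use continuity. The difference $\Delta_w=M_w-r_w\,dt\otimes\nu_w$ then satisfies $\int f(at+b-sv)\,d\Delta_w=0$ for all $\theta$. Let $\Delta_{w,n}$ be the $t$-marginal of $v^n\Delta_w$, which is a tempered distribution by (2). Differentiating $n$ times at $s=0$ gives
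$$\int f^{(n)}(at+b)\,\Delta_{w,n}(dt)=0\quad\text{for all }a>0,\ b\in\mathbb R.$$
As $a\to\infty$, $af(a\,\cdot)$ is an approximate identity, so the $n$th distributional derivative of $\Delta_{w,n}$ vanishes. Thus $\Delta_{w,n}$ is a polynomial. It vanishes on $\mathcal T$, so it is zero. This holds for every $n\ge0$, and $v$ is bounded, so $\Delta_w=0$. By (2), $r_w=1$. This proves (3) and completes part (i).

**Step 5: Part (ii).** Let $F=\Phi$ and let $h$ be exceptional. By Step 4, $\ell$ is non-constant for a set of pairs $(w,w')$ of positive measure.

For such a pair, Step 4(a) shows that for every $(a,b)$ we have $q=\kappa\ell+\kappa'$ with $\kappa\ne0$. Differentiating $G_w=\Phi(q)$ gives
$$r_w(t)\,af(at+b)/N_w=f(\kappa\ell(t)+\kappa')\,\kappa\ell'(t).$$
Divide this identity by the same identity for another pair $(a',b')$ and take logarithms. Then $(at+b)^2-(a't+b')^2$ is a polynomial of degree at most two in $\ell(t)$. Hence so are both $t$ and $t^2$. Since $\ell$ takes an interval of values, $t$ is affine in $\ell(t)$. Thus $\ell$ is affine for every pair.

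Under $\mathbb P_0$, the law of $W$ given $Y=y$ is the law of $\xi(y,U)$, which does not depend on $h$. It equals $r_w(h(y))\,\lambda(dw)$ for almost all $y\in\mathcal Y^\circ$.

Let $h_1,h_2$ be two exceptional baselines. The corresponding laws of $Y$ are equivalent, and hence so are the measures $\lambda$. It follows that $\ell_1\circ h_1-\ell_2\circ h_2$ is constant on $\mathcal Y^\circ$ for almost all pairs. Choosing a pair with non-constant $\ell_1$ shows that $h_1$ and $h_2$ are affine functions of each other. ∎

#### A1.2 Proof of Theorem 6

Cases (a) and (b) are immediate. In case (c), with conditional mean $m$ and variance $\sigma^2$,
$$\mathbb P_\theta(Y\le y\mid X^S)=\Phi\big(\{ah(y)+b-sm(X^S)\}/\sqrt{1+s^2\sigma^2}\big).$$

Conversely, suppose that the closure of $\Theta_S$ has positive measure. Both $X^S$ and $V$ are functions of $U$. So the law $\nu_w$ of $V$ given $X^S=w$ does not depend on $\theta$, and it has an exponential moment for almost all $w$. We have
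$$\mathbb P_\theta(Y\le y\mid X^S=w)=\int F(ah(y)+b-sv)\,\nu_w(dv).$$
On compact subsets of $\Theta$, $|v|\le C(1+|ah(y)+b-sv|)$. By Lemma 10(ii), the integral therefore belongs to $\mathcal D(\Theta)$.

Fix $y<y'$ in $\mathcal Y^\circ$. As in Step 2 above, after discarding a null set of $w$, the function $Q_{\nu_{w'}}(\cdot,s)-Q_{\nu_w}(\cdot,s)$ takes the same value at $ah(y)+b$ and $ah(y')+b$ for all $\theta\in\Theta$. So it is constant, and Lemma 12 gives (a), (b) or (c). ∎

#### A1.3 Proofs of Corollaries 7 and 8

Remove the closures of the finitely many $\Theta_S$ for which $S$ is neither irrelevant nor causal. By Theorem 4, their union is a closed null set. For the remaining $\theta$, every informative well-specified set is causal. By Assumption 1, every causal set contains $S_*$.

If $S_*\ne\emptyset$, then $V$ is not constant, so $S_*$ is informative and well specified. If $S_*=\emptyset$, no causal set is informative. This proves Corollary 7.

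For Corollary 8, note that $S_*$ is invariant because $Z$ is independent of $(X^{S_*},E)$. If $S$ is invariant, then $S\cup S_E$ is well specified. If $E$ and $V$ are dependent, this set is not irrelevant. So it is causal, and $S_*\subseteq S$. If $E$ and $V$ are independent, then so are $E$ and $Y$, and the empty set is invariant. ∎

#### A1.4 Proof of Proposition 9

Let $D$ be the population version of $D_n$. The infimum over $c$ is attained in $[-\infty,\infty]$, and it can be zero only at a finite $c$, because $0<\mathbb P_\theta(Y\le y)<1$. Hence $D(S,\tilde g)=0$ if and only if $S$ is well specified with shift $\tilde g$.

For fixed $\tilde g$, the summands indexed by $(x,y,c)$ form a bounded class with polynomial uniform covering numbers. For such classes, the uniform deviation of empirical means is almost surely $O(\sqrt{\log n/n})$ (van der Vaart and Wellner, 1996, Theorem 2.14.9, and the Borel–Cantelli lemma). The same rate therefore holds for $D_n(S,\tilde g)-D(S,\tilde g)$. Both functions are Lipschitz in $\tilde g$ with constant $\sup f$, so the convergence is uniform on the compact class $\mathcal G_S$.

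Eventually, every set that is not well specified fails the first inequality in the acceptance rule. Every uninformative well-specified set fails the second. If $\emptyset\ne S_*\subseteq O$, then $S_*$ satisfies both. Corollary 7 completes the proof. ∎

### A2 Auxiliary results

For extreme value errors, the integrals in Step 2 need not be analytic in $\theta$. We use a slightly larger class of functions.

For an open set $\Omega\subseteq\mathbb R^k$, let $\mathcal D(\Omega)$ consist of the smooth functions with the following property: on each compact subset there is $C$ such that, for every $n$, all partial derivatives of order $n$ are bounded by $C^{n+1}n!\log^n(n+e)$. This Denjoy–Carleman class contains the real-analytic functions and is closed under composition. It is quasi-analytic: if $\Omega$ is connected, a member whose Taylor series at some point is zero vanishes identically. See Thilliez (2008, Section 1) and Bierstone and Milman (2004, Section 4).

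**Lemma 10.** *(i) If $\Omega$ is connected and $\phi\in\mathcal D(\Omega)$ vanishes on a set of positive measure, then $\phi\equiv0$.*

*(ii) There is $C$ such that $(1+|z|)^{n+2}|f^{(n)}(z)|\le C^{n+1}n!\log^n(n+e)$ for all $z$ and $n$.*

*Proof.* (i) The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, all derivatives of $\phi$ vanish at some point.

(ii) Consider the complex disc with centre $z$ and radius $(1+|z|)/4$. On this disc, $f$ is holomorphic and bounded by $Ce^{-c|z|}$. This holds for all $z$ if $F$ is normal or logistic, and for $z\le0$ if $F=F_{\rm minEV}$. Cauchy's estimate gives the claim in these cases.

For $F_{\rm minEV}$ and $z>0$, use the disc of radius one. There, $|f|\le\exp(z+1-e^{z-1}\cos1)\le C\exp(-ce^z)$. Put $L=\log(n+e)$. For $z\le L$, we have $(1+z)^{n+2}\le(2L)^{n+2}$. For $z=L+u$ with $u>0$,
$$(1+z)^{n+2}\exp(-ce^z)\le\{2L(1+u)\exp(-ce^u)\}^{n+2}\le(CL)^{n+2}.$$
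The factor $L^2$ is absorbed into $C^{n+1}$. The case $F_{\rm maxEV}$ follows by reflection. ∎

**Lemma 11.** *The function $\psi_k$ is a polynomial in $\psi$ of degree exactly $k$. If $\nu$ has moments of all orders and $n\ge1$, then the Taylor coefficient $q_n(z)$ of $s^n$ in $Q_\nu(z,s)$ is a polynomial in $\psi$ of degree at most $n-1$.*

*Proof.* We have $\psi_{k+1}=\psi_k'+\psi\psi_k$. By the table, this raises the degree by one, multiplying the leading coefficient by $1+k/2$ for $F_{\rm SL}$ and by $1$ otherwise.

Expand $F(Q_\nu)=\int F(z-sv)\,d\nu$ in $s$ and divide by $f(z)$. This gives
$$q_n=\frac{(-1)^n\psi_{n-1}}{n!}\int v^n\,d\nu-\sum_{l=2}^n\frac{\psi_{l-1}}{l!}\sum_{\substack{k_1+\dots+k_l=n\\k_i\ge1}}q_{k_1}\cdots q_{k_l}.$$
By induction, each term of the double sum has degree at most $(l-1)+(n-l)=n-1$. ∎

**Lemma 12.** *Let $(\nu_w)$ be a family of probability measures, each with a finite exponential moment. Suppose that $Q_{\nu_{w'}}(z,s)-Q_{\nu_w}(z,s)$ does not depend on $z$, for all $w,w'$ and $s>0$. Then all $\nu_w$ coincide, or all are point masses, or $F=\Phi$ and all are normal with a common variance.*

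*Proof.* Take two members $\nu_0,\nu_1$, with means $m_i$, variances $\sigma_i^2$ and cumulants $\kappa_{n,i}$. Write $Q_i=Q_{\nu_i}$. It suffices to prove two claims:

- If $m_0=m_1$, then $\nu_0=\nu_1$.
- If $m_0\ne m_1$, then both are point masses, or $F=\Phi$ and both are normal with the same variance.

Suppose that $m_0=m_1$ and that the moments first differ at order $n\ge2$. The coefficient of $s^n$ in $Q_1-Q_0$ is then a non-zero multiple of $\psi_{n-1}$, which is not constant. So all moments agree, and $\nu_0=\nu_1$.

Now let $m_0\ne m_1$. With $z_i=z-sm_i$,
$$Q_i(z,s)=z_i+\tfrac12s^2\sigma_i^2\,\psi(z_i)-\tfrac16s^3\kappa_{3,i}\,\psi_2(z_i)+O(s^4).\tag{7}$$
The terms of order $s^2$ give $\sigma_0=\sigma_1=:\sigma$. We may assume $\sigma>0$.

*Extreme value errors.* By the terms of order $s^3$, the function
$$3\sigma^2(m_1-m_0)\psi'+(\kappa_{3,1}-\kappa_{3,0})\psi_2$$
is constant. But $\psi'$ has degree one in $\psi$ and $\psi_2$ has degree two. This is a contradiction.

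*Normal errors.* Suppose that some cumulant of order at least three is non-zero, and let $n\ge3$ be the smallest such order for either measure. Then
$$Q_i=\frac{z_i}{\sqrt{1+s^2\sigma^2}}+\frac{(-s)^n\kappa_{n,i}}{n!}\psi_{n-1}(z_i)+\frac{(-s)^{n+1}\kappa_{n+1,i}}{(n+1)!}\psi_n(z_i)+O(s^{n+2}).$$
The first term contributes only a constant to $Q_1-Q_0$. Order $s^n$ gives $\kappa_{n,0}=\kappa_{n,1}\ne0$. Order $s^{n+1}$ shows that
$$(n+1)\kappa_{n,0}(m_1-m_0)\psi_{n-1}'+(\kappa_{n+1,1}-\kappa_{n+1,0})\psi_n$$
is constant. The polynomials $\psi_{n-1}'$ and $\psi_n$ have degrees $n-2\ge1$ and $n$, so this is impossible. Hence both measures are normal.

*Logistic errors.* Here $\psi'$ and $\psi_2$ can cancel, so we examine a complex pole of $F$. After a common affine change of $v$, assume $\sigma=1$ and $m_0=-m_1\ne0$.

The functions $G_i(\zeta)=\int F(\zeta-sv)\,\nu_i(dv)$ are holomorphic for $|\operatorname{Im}\zeta|<\pi$. The identity $G_1(1-G_0)=e^{\delta(s)}G_0(1-G_1)$, where $\delta=Q_1-Q_0$, extends to this strip.

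Fix $x$ with $\operatorname{Im}x>0$ and take $\zeta=-\mathrm i\pi+sx$ for small $s>0$. Uniformly for $|\operatorname{Im}u|\le1$,
$$F(-\mathrm i\pi+u)=\frac1{1-e^{-u}}=\frac1u+\frac12+\frac u{12}+O(|u|^3).$$
Put $K_i(x)=\{\int(x-v)^{-1}\nu_i(dv)\}^{-1}$ and $J_i=x-m_i-K_i$. Then
$$G_i-\tfrac12=\frac1{sK_i}+\frac{s(x-m_i)}{12}+O(s^3),\qquad\log\frac{G_i}{G_i-1}=sK_i-\frac{s^3}{12}K_i^2J_i+O(s^5).$$
For small $s$, the difference of the two logarithms is $\delta(s)$. So neither $K_1-K_0$ nor $K_1^2J_1-K_0^2J_0$ depends on $x$.

As $x\to\mathrm i\infty$, we have $xJ_i\to\sigma^2=1$. The first condition therefore gives $K_1-K_0=m_0-m_1$ and $J_0=J_1=:J$. Since $K_0+K_1=2(x-J)$, the second gives $J(x-J)=1$. Thus $J=(x-\sqrt{x^2-4})/2$, the Stieltjes transform of the semicircle law. By Stieltjes inversion, $\nu_i$ has on $(-2,2)$ the density
$$\frac{\sqrt{4-x^2}}{2\pi L_i(x)},\qquad L_i(x)=1+m_i^2-m_ix.$$

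Now take $z=sx$ with real $x\in(-2,2)$ and let $s\to\infty$. The distribution functions $H_i$ of $\nu_i$ then have proportional odds on $(-2,2)$. That is, $H_1=cH_0/\{1+(c-1)H_0\}$ for some $c>0$. Differentiating gives $\sqrt{cL_1/L_0}=1+(c-1)H_0$. Differentiating again gives
$$\pi\sqrt c\,(m_0-m_1)(1-m_0m_1)=(c-1)\sqrt{(4-x^2)L_0(x)L_1(x)}.$$
The left-hand side is a non-zero constant, because $m_0m_1<0$. The right-hand side tends to zero as $x\to2$. This is a contradiction. ∎

**Lemma 13.** *Let $M$ be a measure on $\mathbb R\times[-B,B]$ with $\int(1+t^2)^{-1}dM<\infty$. Suppose that $M=dt\,\mu_t(dv)$ over an open interval $\mathcal T$. For almost all $t_0\in\mathcal T$, all $s\in\mathbb R$ and all $z\in(-\infty,\infty]$,*
$$\lim_{a\to\infty}\int_{t\le t_0+z/a}af\big(a(t-t_0)-sv\big)\,M(dt,dv)=\int F(z-sv)\,\mu_{t_0}(dv).$$

*Proof.* Let $t_0$ be a Lebesgue point of $t\mapsto\int v^k\mu_t(dv)$ for every $k\ge0$. Choose $\epsilon>0$ with $[t_0-\epsilon,t_0+\epsilon]\subset\mathcal T$. The region $|t-t_0|>\epsilon$ contributes $o(1)$, by the exponential decay of $f$.

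On the remaining region, substitute $u=a(t-t_0)$. The averages of the mass of $\mu_t$ over intervals centred at $t_0$ with radius at most $\epsilon$ are bounded. So, for an integer $R$, the region $|u|>R$ contributes at most $C\sum_{k\ge R}(k+1)e^{-ck}$, uniformly in $a$.

On $|u|\le R$, approximate $f(u-sv)$ uniformly by polynomials in $(u,v)$ and use the Lebesgue point property. Then let $R\to\infty$. ∎
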